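\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title[Identification of roll-over risk]{On the identification of roll-over risk from the term rates of finitely many tenors}
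\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In interest rate models with roll-over risk, the term rates of all tenors are generated by one unobservable funding-liquidity spread. We ask whether the rates of finitely many tenors determine this spread, in a time-homogeneous Markovian market with known pricing dynamics and fair spot spreads. If these dynamics are reversible and the deflator is a true martingale, a bounded spread is identified among all bounded spreads whenever its oscillation, multiplied by the smallest gap between tenors (zero included), is less than $\pi$. No monotonicity, ellipticity or mixing is required. By means of finite-state factors we show that, for every finite set of tenors, this threshold is optimal up to an absolute constant. Without reversibility, identification can fail at arbitrarily low volatility. For every Vasicek spread and every single tenor, one can add a cyclical diffusion factor and obtain a continuum of spreads with exactly the same term rate.
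\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A borrower who refinances a loan every day may at some point have to pay more than the risk-free rate. A term loan insures against this event, and its rate contains the price of the insurance. This explanation of the multi-curve phenomenon by \emph{roll-over risk} has been developed in \cite{AGS20,BMSS23}, following \cite{FT13}, and has been extended to the benchmark approach by Fontana, Pavarana and Runggaldier \cite{FPR23}. Its appeal is that a single process, the \emph{funding-liquidity spread} $\varphi$, generates the term rates of all tenors.

The spread $\varphi$ is not observed, since the account accruing at that spread is not traded. It is usually estimated within a parametric family (see \cite{AGS20,SS23}), while in \cite[Section 4]{FPR23} it is derived from the preferences of a representative investor. The market itself quotes term rates only for a finite set of tenors $\Delta=\{\delta_1<\dots<\delta_N\}$. We ask whether these rates determine $\varphi$ when no parametric form is imposed. If they do not, two models can agree on every contract written on the quoted rates and still disagree on the rate of a new tenor.

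We study this question for fair spot spreads in a time-homogeneous Markovian market. If $\cL$ denotes the generator of the factor process under the pricing dynamics, the spot spread of tenor $\delta$ is the function $e^{\delta(\cL+\varphi)}1$ of the factors. We regard $\cL$ as known and $\varphi$ as an unknown function. The answer is governed by
\begin{equation}\label{eq:gap}
\gap(\Delta):=\min_{1\le j\le N}(\delta_j-\delta_{j-1}),\qquad\text{where }\delta_0:=0 .
\end{equation}

Our first contribution is an identification theorem for pricing dynamics that are reversible with respect to a probability measure. This class contains all positive recurrent one-factor diffusions. If the deflator is a true martingale, a bounded spread $\varphi$ with
\[
\gap(\Delta)\,(\sup\varphi-\inf\varphi)<\pi
\]
is the only bounded spread that generates its term rates (Corollary \ref{cor:ident}). The constant does not depend on the model, and the competing spread can be arbitrarily large. For instance, the six-month rate alone determines $\varphi$, and hence every other term rate, if $\varphi$ stays between $0$ and $600\%$ per year. The result follows from an inequality that also allows for certain unbounded spreads and for strict local martingale deflators (Theorem \ref{thm:main}). For a single tenor, we also obtain an explicit stability estimate.

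Our second contribution is a converse. There is an absolute constant $C$ such that, for \emph{every} finite $\Delta$, some irreducible and reversible finite-state model carries two different spreads with values in $[0,C/\gap(\Delta)]$ and the same term rates for all tenors in $\Delta$ (Theorem \ref{thm:sharp}). Thus no finite set of tenors identifies every spread in every reversible model. Up to a constant factor, the size of the spreads that a set of tenors is guaranteed to identify depends only on its smallest gap.

Our third contribution shows that reversibility cannot be replaced by ellipticity and ergodicity. Given one tenor and a Vasicek spread, however small its volatility, we construct a two-factor elliptic ergodic diffusion in which a continuum of spreads produces exactly the Vasicek term rate for that tenor (Theorem \ref{thm:vasicek}). A deterministic cycle of period $\delta$ is obviously invisible at the tenor $\delta$, and one would expect noise in its phase to reveal it. We show that compounding can cancel the effect of the noise exactly.

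Recovering the state of an affine model from yields of fixed maturities goes back to \cite{DK96} and is a finite-dimensional problem. Reversibility is known to remove aliasing when a whole transition operator is observed, see \cite{HS95}, whereas here the operator is observed on a single function. The closest mathematical work concerns the recovery of a potential in a parabolic equation from final-time data, which starts with \cite{Run87,Isa91}. The global uniqueness results of \cite{Isa91,ZZZ22} require an absorbing potential together with boundary data or a source that make the solution increase in time. This mechanism is not available for spot spreads. Generic and local well-posedness are proved in \cite{CY96,CY97}, and stability is obtained in \cite{CK26} when the potential is known on a subdomain. On the negative side, \cite{Isa91} gives a counterexample for the linear source problem, while the counterexample for potentials in \cite{CK26} lets the initial datum vary. In our examples the initial datum is the constant $1$. We are not aware of an earlier model-independent threshold, or of an earlier counterexample for an arbitrary finite set of observation times.

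Section \ref{sec:setup} describes the market and the identification problem. Section \ref{sec:ident} contains the identification and stability results, and Section \ref{sec:sharp} proves that the threshold has the optimal order. Section \ref{sec:vasicek} deals with the non-reversible example.

\section{A Markovian market with roll-over risk}\label{sec:setup}

In Section \ref{sec:fair} we recall how roll-over risk generates term rates, using the notation of \cite{FPR23}. In Section \ref{sec:rev} we introduce reversibility and formulate the identification problem.

\subsection{Fair spot spreads}\label{sec:fair}

Let $S^0$ be the savings account, $V^*$ the num\'eraire portfolio and $P(t,T)$ the price of a zero-coupon bond. The deflator $Y:=S^0/V^*$ is a strictly positive local martingale with $Y_0=1$. A continuously rolled-over loan grows like $\tilde S^0:=S^0\exp(\int_0^\cdot\varphi_t\ud t)$. Throughout the paper its repayment is fairly priced, in the sense of the benchmark approach \cite{PH06}. By \cite[Sections 2.2--2.3]{FPR23}, the spot spread $S(t,T)$ and the term rate $L(t,T)$ are then given by
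\begin{equation}\label{eq:rates}
S(t,T)=E\left[\frac{Y_T}{Y_t}\,e^{\int_t^T\varphi_u\ud u}\,\bigg|\,\cF_t\right],
\qquad
1+(T-t)L(t,T)=\frac{S(t,T)}{P(t,T)} .
\end{equation}
The following assumption is always in force.

\begin{ass}\label{ass:Markov}
There is an adapted c\`adl\`ag factor process $X$ with values in a Polish space $D$ such that the conditional law of $(X_{t+\cdot},Y_{t+\cdot}/Y_t)$ given $\cF_t$ depends only on $X_t$, and not on $t$. Moreover, $\varphi_t=\varphi(X_t)$ for a Borel function $\varphi$ that is locally integrable along the paths of $X$.
\end{ass}

This includes the time-homogeneous case of \cite[Section 3]{FPR23}, as well as regime-switching models. Some form of time-homogeneity is indispensable, because adding $\cos(2\pi t/\delta)$ to $\varphi_t$ does not affect $S(t,t+\delta)$. We set
\[
P^\varphi_\tau\psi(x):=E_x\Bigl[Y_\tau\,e^{\int_0^\tau\varphi(X_u)\ud u}\,\psi(X_\tau)\Bigr],
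\qquad s^\varphi_\tau:=P^\varphi_\tau1,
\]
so that $S(t,t+\tau)=s^\varphi_\tau(X_t)$. We refer to the semigroup $(P^0_\tau)$ as the \emph{pricing dynamics}. If $X$ is a diffusion with drift $f$ and volatility $g$, and $\theta$ is the market price of risk, these dynamics have drift $f-g\theta$.

\begin{rem}[Derivatives carry no further information]\label{rem:derivatives}
Fix $X$, $S^0$, $V^*$ and the bond prices. If $s^\varphi_\delta=s^\psi_\delta$ for all $\delta\in\Delta$, then by \eqref{eq:rates} the spreads $\varphi$ and $\psi$ generate the same processes $(L(t,t+\delta))_{t\ge0}$, $\delta\in\Delta$. All swaps, basis swaps and options written on these rates then have the same fair price under $\varphi$ and $\psi$.
\end{rem}

\subsection{Reversibility and identification}\label{sec:rev}

\begin{ass}[Reversibility]\label{ass:rev}
There is a probability measure $\mu$ on $D$ such that $(P^0_\tau)$ is a strongly continuous semigroup of self-adjoint operators on the real space $L^2(\mu)$.
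\end{ass}

Standard examples are pricing dynamics given by a positive recurrent one-dimensional diffusion, by several independent such diffusions, or by a finite Markov chain in detailed balance. We denote the generator by $\cL$ and the norm of $L^2(\mu)$ by $\|\cdot\|$. We write $\osc\psi$ for the difference between the essential supremum and the essential infimum of $\psi$.

Under Assumption \ref{ass:rev}, we call $\varphi$ \emph{admissible} if $(P^\varphi_\tau)$ is also a strongly continuous self-adjoint semigroup on $L^2(\mu)$. Its generator $H^\varphi$ is then self-adjoint and bounded above. If $\varphi$ is admissible and $h$ is bounded, then $\varphi+h$ is admissible and $H^{\varphi+h}=H^\varphi+h$. Indeed, expanding $\exp(\int_0^\tau h(X_u)\ud u)$ and using Assumption \ref{ass:Markov} gives the Dyson--Phillips series of this bounded perturbation. In particular, bounded spreads are admissible. For $0\le\tau_0<\tau_1$, Duhamel's formula reads
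\begin{equation}\label{eq:Duhamel}
s^{\varphi+h}_{\tau_1}-s^\varphi_{\tau_1}
=P^{\varphi+h}_{\tau_1-\tau_0}\bigl(s^{\varphi+h}_{\tau_0}-s^\varphi_{\tau_0}\bigr)
+\int_{\tau_0}^{\tau_1}P^{\varphi+h}_{\tau_1-\tau}\bigl(h\,s^\varphi_\tau\bigr)\ud\tau .
\end{equation}
The functions $s^\varphi_\tau$ are strictly positive and, by the spectral theorem, depend smoothly on $\tau>0$ in $L^2(\mu)$. We can therefore define the \emph{marginal term premium}
\[
\ell^\varphi_\tau:=\frac{\partial_\tau s^\varphi_\tau}{s^\varphi_\tau},\qquad\tau>0 .
\]

\begin{defn}\label{def:ident}
The set $\Delta$ \emph{identifies} an admissible spread $\varphi$ if $h=0$ is the only bounded function such that $s^{\varphi+h}_\delta=s^\varphi_\delta$ for all $\delta\in\Delta$. Equalities are understood $\mu$-a.e.
\end{defn}

If the law of $X_t$ is equivalent to $\mu$, the equality of spot spreads in this definition amounts to the a.s.\ equality of the term rates at the date $t$.

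\section{Identification under reversible pricing dynamics}\label{sec:ident}

By \eqref{eq:Duhamel}, if a perturbation $h$ is invisible at two tenors, every spectral component of $hs^\varphi_\tau$ must vanish somewhere between them. In Section \ref{sec:unique} we deduce that the direction of this vector has to travel a distance of at least $\pi/2$. In Section \ref{sec:stab} we use the same idea to prove stability. A dot denotes differentiation with respect to the tenor.

\subsection{A universal threshold}\label{sec:unique}

We use Wirtinger's inequality in the following form: if $y$ is absolutely continuous on an interval of length $R$ and vanishes at one endpoint, then $\int y^2\le(2R/\pi)^2\int\dot y^2$. By splitting the interval, the same holds if $y$ vanishes at any point.

\begin{lem}\label{lem:W}
Let $H$ be a self-adjoint operator on $L^2(\mu)$ that is bounded above. Let $G:[\tau_0,\tau_1]\to L^2(\mu)$ be absolutely continuous and suppose that
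\[
\int_{\tau_0}^{\tau_1}c(\tau)\,e^{(\tau_1-\tau)H}G_\tau\ud\tau=0
\]
for some continuous scalar function $c>0$. Let $\rho$ be an integrable function with $\inf\rho>0$, and set $R:=\int_{\tau_0}^{\tau_1}\rho$. Then
\begin{equation}\label{eq:W}
\int_{\tau_0}^{\tau_1}\|G_\tau\|^2\rho(\tau)\ud\tau
\le\Bigl(\frac{2R}{\pi}\Bigr)^2\int_{\tau_0}^{\tau_1}\frac{\|\dot G_\tau\|^2}{\rho(\tau)}\ud\tau .
\end{equation}
\end{lem}

\begin{proof}
By the spectral theorem, we may identify $L^2(\mu)$ with a real space $L^2(\Sigma,m)$, with $m$ $\sigma$-finite, on which $H$ is multiplication by a real function $\lambda$. Choose a jointly measurable version of $\dot G$ and put $G_\tau(k):=G_{\tau_0}(k)+\int_{\tau_0}^\tau\dot G_t(k)\ud t$. By Minkowski's inequality and Fubini's theorem, for $m$-a.e.\ $k\in\Sigma$ this is an absolutely continuous real function of $\tau$ and
\[
\int_{\tau_0}^{\tau_1}c(\tau)\,e^{(\tau_1-\tau)\lambda(k)}G_\tau(k)\ud\tau=0 .
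\]
The weight is positive, so $\tau\mapsto G_\tau(k)$ has a zero. Wirtinger's inequality in the variable $\int_{\tau_0}^\tau\rho$ gives \eqref{eq:W} for this scalar function. It remains to integrate over $k$.
\end{proof}

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass:rev} holds. Let $\varphi$ be admissible and let $h\ne0$ be bounded. Assume that $s^{\varphi+h}_\tau=s^\varphi_\tau$ for $\tau=\tau_0$ and $\tau=\tau_1$, where $0\le\tau_0<\tau_1$. Let $\nu_\tau$ be the probability measure proportional to $(hs^\varphi_\tau)^2\ud\mu$. Then
\begin{equation}\label{eq:main}
\int_{\tau_0}^{\tau_1}\sqrt{\Var_{\nu_\tau}(\ell^\varphi_\tau)}\ud\tau\ \ge\ \frac{\pi}{2} .
\end{equation}
\end{thm}

\begin{proof}
Put $F_\tau:=hs^\varphi_\tau\ne0$ and $G_\tau:=F_\tau/\|F_\tau\|$. The curve $G$ is continuous on $[\tau_0,\tau_1]$ and of class $\mathcal C^1$ on $(\tau_0,\tau_1]$. Since $\dot F_\tau=\ell^\varphi_\tau F_\tau$,
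\[
\|\dot G_\tau\|^2=\frac{\|\dot F_\tau\|^2}{\|F_\tau\|^2}-\frac{\langle F_\tau,\dot F_\tau\rangle^2}{\|F_\tau\|^4}=\Var_{\nu_\tau}(\ell^\varphi_\tau).
\]
The left-hand side of \eqref{eq:main} is thus the length of $G$. We may assume that it is finite, in which case $G$ is absolutely continuous. By \eqref{eq:Duhamel}, Lemma \ref{lem:W} applies with $H=H^{\varphi+h}$ and $c(\tau)=\|F_\tau\|$. Choose $\rho(\tau)=\|\dot G_\tau\|+\eps$. Since $\|G_\tau\|=1$, inequality \eqref{eq:W} gives $R\le(2R/\pi)^2R$, that is, $R\ge\pi/2$. The claim follows as $\eps\downarrow0$.
\end{proof}

\begin{cor}\label{cor:ident}
Suppose that Assumption \ref{ass:rev} holds. Then $\Delta$ identifies $\varphi$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\varphi$ is admissible and $\int_{\delta_{j-1}}^{\delta_j}\osc\ell^\varphi_\tau\ud\tau<\pi$ for some $j\in\{1,\dots,N\}$;
\item[(ii)] $\varphi$ is bounded, $Y$ is a true martingale from every initial state, and $\gap(\Delta)\osc\varphi<\pi$.
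\end{enumerate}
\end{cor}

\begin{proof}
A standard deviation is at most half of the oscillation, and $s^\psi_0=1$ for every $\psi$. Hence (i) follows from Theorem \ref{thm:main}. In case (ii) we have $\cL1=0$, so that
\begin{equation}\label{eq:ell}
\ell^\varphi_\tau=\frac{P^\varphi_\tau\varphi}{P^\varphi_\tau1} .
\end{equation}
Since $P^\varphi_\tau$ preserves positivity, $\ell^\varphi_\tau$ lies between the essential bounds of $\varphi$. Therefore (i) holds for an index $j$ attaining the minimum in \eqref{eq:gap}.
\end{proof}

Part (i) does not require a risk-neutral probability to exist. It also shows that any $N$ tenors, wherever they are placed, identify $\varphi$ if $\int_0^\infty\osc\ell^\varphi_\tau\ud\tau<N\pi$.

\begin{rem}[Related arguments]
For a source of the form $c(\tau)h(x)$, positivity of the spectral weights is the classical route to uniqueness in the final-time source problem, see \cite{POV00}. Lemma \ref{lem:W} measures how far from this product form an invisible source has to be. Wirtinger's inequality plays a similar role in lower bounds for the periods of Lipschitz flows, see \cite{Yor69,BFM86}. The expression of the speed of a normalized vector as a standard deviation is familiar from the Mandelstam--Tamm inequality \cite{MT45}.
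\end{rem}

\subsection{Stability}\label{sec:stab}

\begin{prop}\label{prop:stab}
Suppose that Assumption \ref{ass:rev} holds and that $Y$ is a true martingale from every initial state. Let $0\le\varphi\le m<\pi/\delta$, let $\psi$ be bounded and put $w:=s^\psi_\delta-s^\varphi_\delta$. Then
\[
\|\psi-\varphi\|\le\frac{\pi}{\pi-m\delta}
\left(\|\cL w\|+\Bigl(\frac1\delta+\Bigl\|\psi-\frac m2\Bigr\|_\infty\Bigr)\|w\|\right).
\]
\end{prop}

\begin{proof}
Let $h:=\psi-\varphi$, $H:=\cL+\psi-m/2$ and $F_\tau:=e^{-m\tau/2}hs^\varphi_\tau$. The function $w$ lies in the domain of $\cL$, which is also the domain of $H^\varphi$, $H^\psi$ and $H$. By \eqref{eq:ell} and $s^\varphi_\tau\ge1$,
\[
\|\dot F_\tau\|\le\frac m2\|F_\tau\|,\qquad\|F_\tau\|\ge e^{-m\delta/2}\|h\|,\qquad0\le\tau\le\delta .
\]
Define $q(\lambda):=(\int_0^\delta e^{\lambda\tau}\ud\tau)^{-1}$, so that $0<q(\lambda)\le1/\delta+|\lambda|$, and set $\xi:=e^{-m\delta/2}q(H)w$. Formula \eqref{eq:Duhamel} becomes $\int_0^\delta e^{(\delta-\tau)H}(F_\tau-\xi)\ud\tau=0$. Let $Q^2:=\delta^{-1}\int_0^\delta\|F_\tau\|^2\ud\tau$. Lemma \ref{lem:W} with $G=F-\xi$ and $c=\rho=1$, together with the triangle inequality, yields $Q\le\|\xi\|+(m\delta/\pi)Q$. Consequently,
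\[
\Bigl(1-\frac{m\delta}{\pi}\Bigr)\|h\|\le\|q(H)w\|\le\frac{\|w\|}{\delta}+\|Hw\|,
\]
which implies the claim.
\end{proof}

\section{Optimality of the order of the threshold}\label{sec:sharp}

We now construct reversible finite-state models in which identification fails. In Section \ref{sec:core} we find two symmetric linear systems that differ only on the diagonal and can be brought to the same state, at every tenor in $\Delta$, by a common positive source. In Section \ref{sec:glue} we couple the two systems into one reversible chain, in which additional states produce the source.

\subsection{Two systems driven by a common source}\label{sec:core}

A \emph{Metzler} matrix is a matrix with non-negative off-diagonal entries. We denote by $|\cdot|$ the maximum norm, by $e_z$ the coordinate vectors and by $\one$ the vector of ones. Vectors $d_1,\dots,d_k$ \emph{positively span} a finite-dimensional space if the origin is interior to their convex hull. This holds if they span the space and $\sum_ic_id_i=0$ with all $c_i>0$. The property is stable under small perturbations. It implies the existence of a constant $C_1$ such that every vector $y$ can be written as
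\begin{equation}\label{eq:span}
y=\sum_ic_id_i,\qquad c_i\ge0,\qquad\sum_ic_i\le C_1|y| .
\end{equation}

\begin{lem}\label{lem:core}
There exist a finite set $I$, symmetric $I\times I$ matrices $A_+$ and $A_-$, and smooth compactly supported functions $\chi_1,\dots,\chi_k:(0,1)\to\R^I_+$ with $\int_0^1|\chi_i|=1$, such that:
\begin{enumerate}
\item[(i)] $A_\pm$ have strictly positive off-diagonal entries and non-positive row sums, and $A_+-A_-$ is diagonal and non-zero;
\item[(ii)] the vectors $d_i:=\int_0^1(e^{tA_+}-e^{tA_-})\chi_i(t)\ud t$ positively span $\R^I$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $A$ be a symmetric Metzler matrix on a finite set $I\supseteq I_0:=\{1,2,3\}$. For $t>0$ and $z\in I$, define the matrix
\[
K_{t,z}(x,y):=\int_0^te^{rA}(x,y)\,e^{(t-r)A}(y,z)\ud r,\qquad x,y\in I .
\]
It satisfies, for $h\in\R^I$,
\begin{equation}\label{eq:K}
K_{t,z}h=\frac{\mathrm d}{\mathrm d\eps}\Big|_{\eps=0}e^{t(A+\eps\diag h)}e_z,
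\qquad
\lim_{t\downarrow0}\frac{K_{t,z}}{t}=e_ze_z^\top .
\end{equation}
Let $\cJ(A)$ be the set of finite non-negative combinations of the matrices $K_{t,z}$.

\smallskip
\emph{Step 1: a negative principal minor.}
Let $\cR$ be the closure of the set of all $I_0\times I_0$ submatrices $J|_{I_0}$, where $J\in\cJ(A)$ and $I$ and $A$ vary. For a vector $b$, let $b^2$ be the vector of its squared entries. We claim that
\begin{equation}\label{eq:rankone}
R\in\cR,\quad b\in\R^3_+\qquad\Longrightarrow\qquad R+b\,(b^2)^\top\in\cR .
\end{equation}
It suffices to consider $R=J|_{I_0}$ with $J\in\cJ(A)$. Extend $b$ by zero to $I$ and fix $\lambda>0$ above the spectrum of $A$. Add a state $*$ to $I$ and consider the symmetric Metzler matrix
\[
A_\eps:=\begin{pmatrix}A&\eps b\\ \eps b^\top&\lambda\end{pmatrix}.
\]
For small $\eps>0$, its largest eigenvalue $\lambda_\eps$ is simple, and $\lambda_\eps\to\lambda$ as $\eps\downarrow0$. An associated eigenvector is $\psi=(\eps\beta_\eps,1)$, where $\beta_\eps:=(\lambda_\eps-A)^{-1}b$. For fixed $\eps$ we have $e^{-r\lambda_\eps}e^{rA_\eps}\to\psi\psi^\top/\psi^\top\psi$ as $r\to\infty$. Hence the matrix $K_{t,*}$ associated with $A_\eps$ satisfies
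\[
\lim_{t\to\infty}\frac{K_{t,*}(x,y)}{t\,e^{t\lambda_\eps}}
=\frac{\eps^3}{(\psi^\top\psi)^2}\,\beta_\eps(x)\beta_\eps(y)^2,\qquad x,y\in I .
\]
Let $J_\eps\in\cJ(A_\eps)$ be formed with the same coefficients, times and states as $J$. Since $\cJ(A_\eps)$ is a convex cone, $(J_\eps+\lambda^3\beta_\eps(\beta_\eps^2)^\top)|_{I_0}\in\cR$. Now let $\eps\downarrow0$, so that $J_\eps|_{I_0}\to R$, and then let $\lambda\to\infty$, so that $\lambda(\lambda-A)^{-1}b\to b$. This proves \eqref{eq:rankone}.

Starting from $0\in\cR$, apply \eqref{eq:rankone} with $b=(1,0,1)$, $(0,1,1)$ and $(2,2,3)$. It follows that
\[
\begin{pmatrix}9&8&19\\8&9&19\\13&13&29\end{pmatrix}\in\cR .
\]
This matrix has determinant $-1$. Thus $\det(J|_{I_0})<0$ for some $A$ and some $J\in\cJ(A)$.

\smallskip
\emph{Step 2: the determinant changes sign on $\cJ(A)$.}
For large $c$, the determinant of $J+c\sum_{z\notin I_0}e_ze_z^\top$ has the sign of $\det(J|_{I_0})$. By \eqref{eq:K}, this matrix and the identity both lie in the closure of $\cJ(A)$. The determinant therefore takes both signs on $\cJ(A)$, and this remains true after a small perturbation of $A$.

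We choose the perturbation so that all off-diagonal entries of $A$ are positive and every $e_x$ is a cyclic vector of $A$. This is possible because $\det(e_x,Ae_x,\dots,A^{|I|-1}e_x)$ is a non-zero polynomial on the space of symmetric matrices. Indeed, it does not vanish at the adjacency matrix of a path that starts at $x$ and runs through $I$.

\smallskip
\emph{Step 3: positive spanning.}
Choose finitely many matrices $K_i=K_{t_i,z_i}$ with the same linear span as all the $K_{t,z}$, and such that $c\mapsto\det(\sum_ic_iK_i)$ takes both signs on $\R^k_+$. This function then takes both signs on the connected set $(0,\infty)^k$. Hence there exist $c\in(0,\infty)^k$ and $h\ne0$ with $\sum_ic_iK_ih=0$.

We check that the vectors $K_ih$ span $\R^I$. If $y$ is orthogonal to them, it is orthogonal to every $K_{t,z}h$, that is,
\[
y^\top\int_0^te^{rA}\diag(h)\,e^{(t-r)A}\ud r=0\qquad\text{for all }t>0 .
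\]
Multiplying on the right by $e^{-tA}$ and differentiating gives $y^\top e^{tA}\diag(h)=0$. For $x$ with $h(x)\ne0$, we get $y^\top e^{tA}e_x=0$ for all $t>0$. Since $e_x$ is cyclic, $y=0$.

The vectors $K_ih$ therefore positively span $\R^I$. By \eqref{eq:K}, so do the vectors $(e^{t_iA_+}-e^{t_iA_-})e_{z_i}$ for $A_-:=A$ and $A_+:=A+\eps\diag h$, with $\eps>0$ small. Replacing $A_\pm$ by $TA_\pm-\alpha\,\mathrm{Id}$ and $t_i$ by $t_i/T$ only multiplies these vectors by positive numbers. We may thus assume that all $t_i<1$ and that the row sums are non-positive. Finally, let $\chi_i$ be $e_{z_i}$ times a smooth probability density supported sufficiently close to $t_i$.
\end{proof}

We fix the objects of Lemma \ref{lem:core} once and for all, and extend each $\chi_i$ by zero. Constants that depend only on these objects, such as $C_1$ in \eqref{eq:span}, are absolute.

\begin{lem}\label{lem:source}
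There is an absolute constant $C_0$ with the following property. For every finite $\Delta$ with $\gap(\Delta)=1$, there exists $F:[0,\delta_N]\to(0,\infty)^I$ such that $F(0)=\one$, each component of $\log F$ is $C_0$-Lipschitz, and the solutions of
\begin{equation}\label{eq:ODE}
\dot u_\pm=A_\pm u_\pm+F,\qquad u_\pm(0)=\one,
\end{equation}
satisfy $u_+(\delta)=u_-(\delta)$ for all $\delta\in\Delta$.
\end{lem}

\begin{proof}
Let $M:=3+6C_1$. On $[\delta_{j-1},\delta_j]$ define
\[
q_j(\tau):=\max\bigl\{e^{-M(\tau-\delta_{j-1})},\,Me^{-M(\delta_j-\tau)}\bigr\}.
\]
Then $q_j(\delta_{j-1})=1$, $q_j(\delta_j)=M$ and $\int q_j\le2$. On the same interval we set
\[
F(\tau):=M^{j-1}\Bigl(q_j(\tau)\one+\sum_ic_{ij}\,\chi_i(\delta_j-\tau)\Bigr),
\qquad c_{ij}\ge0,\quad\sum_ic_{ij}\le6C_1 .
\]
For any such coefficients, $F$ is continuous and positive, with $F(0)=\one$. We have $|\dot q_j|\le Mq_j$ a.e., and $q_j\ge Me^{-M}$ on the support of $\chi_i(\delta_j-\cdot)$. Hence $\log F$ is Lipschitz with constant $C_0:=M+e^M\max_i\sup|\dot\chi_i|$.

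We choose the coefficients inductively so that $u_+(\delta_j)=u_-(\delta_j)$ and $|u_\pm(\delta_j)|\le M^j$. This holds for $j=0$. Assume that it holds for $j-1$. By Lemma \ref{lem:core}(i), the matrices $e^{tA_\pm}$ are contractions for the maximum norm. With $c_{ij}=0$ for all $i$, we would therefore have $|u_\pm(\delta_j)|\le3M^{j-1}$, and so $|u_+(\delta_j)-u_-(\delta_j)|\le6M^{j-1}$. The coefficients $c_{ij}$ add $M^{j-1}\sum_ic_{ij}d_i$ to this difference. By \eqref{eq:span}, they can be chosen to cancel it, with $\sum_ic_{ij}\le6C_1$. Then $|u_\pm(\delta_j)|\le(3+6C_1)M^{j-1}=M^j$.
\end{proof}

\subsection{Different spreads with the same term rates}\label{sec:glue}

\begin{thm}\label{thm:sharp}
There is an absolute constant $C$ with the following property. For every finite set of tenors $\Delta$, there exist an irreducible reversible Markov chain $X$ on a finite set $D$ and two different functions $\varphi,\psi:D\to[0,C/\gap(\Delta)]$ such that, with $Y=1$,
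\[
s^\varphi_\delta(x)=s^\psi_\delta(x)\qquad\text{for all }\delta\in\Delta\text{ and }x\in D .
\]
\end{thm}

\begin{proof}
By a change of the time unit, we may assume that $\gap(\Delta)=1$.

\smallskip
\emph{Step 1: the state space.}
For an integer $n\ge2$, let $\rho:=n/\delta_N$ and $D:=I\times\{+,-,0,1,\dots,n\}$. We write a function on $D$ as $u=(u_+,u_-,u_0,\dots,u_n)$, with blocks in $\R^I$. For $\eps\ge0$, define the Metzler matrix $\bA$ by
\begin{align*}
(\bA u)_\pm&=A_\pm u_\pm+u_0,\\
(\bA u)_0&=\rho(u_1-u_0)+\eps(u_++u_-),\\
(\bA u)_l&=\rho(u_{l+1}-u_l)+\eps u_{l-1},\qquad1\le l<n,\\
(\bA u)_n&=\eps u_{n-1}.
\end{align*}
For $\eps>0$, this matrix is irreducible. It is also symmetric with respect to the measure $m$ that gives mass $1$ to each state of the blocks $\pm$ and mass $\rho^l/\eps^{l+1}$ to each state of the block $l$. Let $\iota:D\to D$ exchange the blocks $+$ and $-$ and fix all other states. Since $A_+-A_-$ is diagonal, the off-diagonal entries of $\bA$ are invariant under $\iota$.

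\smallskip
\emph{Step 2: exact matching of the blocks $+$ and $-$.}
Let $F$ be given by Lemma \ref{lem:source}. For $\xi\in\R^{k\times N}$, define
\[
F^\xi(\tau):=F(\tau)+\sum_{i,j}\xi_{ij}\,\chi_i(\delta_j-\tau),
\qquad v^\xi_\pm:=\one,\qquad v^\xi_l:=F^\xi(l/\rho)\quad(0\le l\le n).
\]
Let $u(\tau):=e^{\tau\bA}v^\xi$ and
\[
\Lambda_{n,\eps}(\xi):=\bigl(u_+(\delta_j)-u_-(\delta_j)\bigr)_{j=1,\dots,N}\in(\R^I)^N .
\]
This is an affine map between two spaces that do not depend on $n$.

For $\eps=0$ we have $u_0(\tau)=E[F^\xi((\Pi_{\rho\tau}/\rho)\wedge\delta_N)]$, where $\Pi$ is a standard Poisson process. Since $F^\xi$ is Lipschitz, $u_0\to F^\xi$ uniformly on $[0,\delta_N]$ as $n\to\infty$. Hence $\Lambda_{n,0}\to\Lambda$, where $\Lambda(\xi)$ is defined in the same way from the solutions of \eqref{eq:ODE} with source $F^\xi$. By Lemma \ref{lem:source}, $\Lambda(0)=0$. The $j$-th block of $\Lambda(\xi)$ equals $\sum_i\xi_{ij}d_i$ plus terms involving only the $\xi_{ij'}$ with $j'<j$. Therefore $\Lambda$ is linear and surjective.

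By continuity in $\eps$, there are $\eps_n>0$ with $\eps_n\to0$ and $\Lambda_{n,\eps_n}\to\Lambda$. Restricting these maps to a complement of the kernel of $\Lambda$, we find, for large $n$, points $\xi_n\to0$ with $\Lambda_{n,\eps_n}(\xi_n)=0$. For large $n$, the function $F^{\xi_n}$ is positive and its logarithm is $(C_0+1)$-Lipschitz. From now on, $\eps=\eps_n$ and $v:=v^{\xi_n}$. Then $v>0$, and the functions $v$ and $e^{\delta\bA}v$, $\delta\in\Delta$, are invariant under $\iota$.

\smallskip
\emph{Step 3: the chain and the spreads.}
Define
\[
\varphi:=\frac{\bA v}{v},\qquad\psi:=\varphi\circ\iota,\qquad\cL u:=\frac{\bA(vu)}{v}-\varphi u .
\]
The matrix $\cL$ is an irreducible Markov generator, reversible with respect to $v^2m$, and $s^\varphi_\tau=v^{-1}e^{\tau\bA}v$. The off-diagonal entries of $\cL$ are invariant under $\iota$. Since its row sums vanish, so is the whole matrix. It follows that
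\[
s^\psi_\delta=s^\varphi_\delta\circ\iota=s^\varphi_\delta\qquad\text{for all }\delta\in\Delta .
\]
As $v_0=F^{\xi_n}(0)=\one$, we have $\varphi_\pm=A_\pm\one+\one$. These two blocks are different, so $\psi\ne\varphi$. On the other blocks,
\[
|\varphi_l|\le\rho\bigl(e^{(C_0+1)/\rho}-1\bigr)+2\eps_n\,e^{(C_0+1)/\rho}\le C_0+2
\]
for large $n$. Thus $|\varphi|$ and $|\psi|$ are bounded by an absolute constant $C/2$. Adding $C/2$ to both spreads completes the proof.
\end{proof}

\begin{rem}[The identification threshold]\label{rem:threshold}
Consider all models that satisfy Assumption \ref{ass:rev} and have a martingale deflator. Let $c^*(\Delta)$ be the infimum of $\osc\varphi$ over all bounded spreads that $\Delta$ fails to identify in one of these models. Corollary \ref{cor:ident} and Theorem \ref{thm:sharp} give
\[
\frac{\pi}{\gap(\Delta)}\le c^*(\Delta)\le\frac{C}{\gap(\Delta)} .
\]
In particular, adding the tenors $2\delta,\dots,N\delta$ to the tenor $\delta$ improves the threshold by at most a fixed factor, however large $N$ is.
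\end{rem}

\section{A hidden cyclical factor in the Vasicek model}\label{sec:vasicek}

In this section we drop reversibility. Fix a tenor $\delta>0$ and parameters $a,\sigma>0$ and $\bar z\in\R$. We take $Y=1$ and $X=(Z,\Theta)$, where
\begin{equation}\label{eq:model}
\mathrm dZ_t=a(\bar z-Z_t)\ud t+\sigma\ud W^1_t,
\qquad
\mathrm d\Theta_t=\omega\ud t+k_1\ud W^1_t+k_2\ud W^2_t\pmod{2\pi},
\end{equation}
and $W^1,W^2$ are independent Brownian motions. For $k_2>0$, this diffusion is uniformly elliptic and ergodic. Its invariant law is the product of a Gaussian law with variance $\sigma^2/(2a)$ and the uniform law on the circle. The Vasicek spread $\varphi(z,\vartheta):=z$ has spot spreads of the form
\[
s^\varphi_\tau(z)=s^\varphi_\tau(0)\,e^{B(\tau)z},\qquad B(\tau):=\frac{1-e^{-a\tau}}{a} .
\]
We look for a perturbation $p(\vartheta)$ that is invisible at the tenor $\delta$. Section \ref{sec:resonance} treats the linearized problem and Section \ref{sec:bif} the nonlinear one.

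\subsection{A resonance of the first harmonic}\label{sec:resonance}

Set
\[
\eps:=\sigma k_1,\qquad\kappa:=\frac{k_1^2+k_2^2}{2},\qquad\beta(\tau):=\int_0^\tau B(t)\ud t,\qquad\gamma(\tau):=\omega\tau+\eps\beta(\tau).
\]
The parameters $k_1,k_2>0$ correspond to the pairs with $\eps>0$ and $\kappa>\eps^2/(2\sigma^2)$. The function $s^\varphi_\tau(z)e^{w(\tau,\vartheta)}$ solves the pricing equation for the spread $z+p(\vartheta)$ if
\begin{equation}\label{eq:w}
\dot w=\kappa w_{\vartheta\vartheta}+\dot\gamma(\tau)w_\vartheta+\kappa w_\vartheta^2+p,\qquad w(0,\cdot)=0 .
\end{equation}
Without the quadratic term, the $n$-th Fourier coefficient of $w(\delta,\cdot)$ would be that of $p$ multiplied by
\[
M_n:=e^{-n^2\kappa\delta+in\gamma(\delta)}m_n,
\qquad\text{where}\quad m_n:=\int_0^\delta e^{n^2\kappa\tau-in\gamma(\tau)}\ud\tau .
\]
For fixed $\eps$, both $m_1$ and $M_1$ are entire functions of $\zeta:=\kappa-i\omega$.

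\begin{lem}\label{lem:res}
For every sufficiently small $\eps>0$, the function $m_1$ has a simple zero $\zeta^*=\kappa-i\omega$ at which $\omega>0$, $\kappa>\eps^2/(2\sigma^2)$ and $m_n\ne0$ for all $n\ge2$.
\end{lem}

\begin{proof}
Let $\omega_0:=2\pi/\delta$. We have $m_1=\int_0^\delta e^{\zeta\tau-i\eps\beta(\tau)}\ud\tau$. At $\eps=0$ and $\zeta=-i\omega_0$, it holds that $m_1=0$ and $\partial_\zeta m_1=i\delta/\omega_0$. The implicit function theorem gives a smooth curve of simple zeros $\zeta(\eps)$, with
\[
\zeta'(0)=\frac{\omega_0}{\delta}\int_0^\delta\beta(\tau)e^{-i\omega_0\tau}\ud\tau .
\]
Integrating by parts twice, we obtain along this curve
\begin{equation}\label{eq:c}
\lim_{\eps\downarrow0}\frac{\kappa}{\eps}=\re\zeta'(0)
=\frac{1}{\delta\omega_0}\int_0^\delta\dot B(\tau)(1-\cos\omega_0\tau)\ud\tau=:c>0 .
\end{equation}
In particular, $\kappa>\eps^2/(2\sigma^2)$ for small $\eps>0$. Moreover, $\omega\to\omega_0$ and $\dot\gamma\to\omega_0$ uniformly on $[0,\delta]$.

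For $n\ge2$, put $R_n(\tau):=e^{n^2\kappa\tau}/\dot\gamma(\tau)$ and $\alpha_n(\tau):=n(\gamma(\delta)-\gamma(\tau))$. An integration by parts gives
\[
-in\,e^{in\gamma(\delta)}m_n
=R_n(0)\bigl(1-e^{i\alpha_n(0)}\bigr)+\int_0^\delta\dot R_n\bigl(1-e^{i\alpha_n}\bigr)\ud\tau .
\]
The real part of the right-hand side is at least
\[
T_n:=\int_0^\delta R_n\Bigl(n^2\kappa-\frac{\eps\dot B}{\dot\gamma}\Bigr)(1-\cos\alpha_n)\ud\tau,
\]
so it suffices to show that $T_n>0$. Fix $n_0\ge2$ with $n_0^2c\,\omega_0>1$. Since $0<\dot B\le1$, for small $\eps$ the middle factor is positive for all $n\ge n_0$ simultaneously. For each of the finitely many remaining $n$, formula \eqref{eq:c} yields
\[
\lim_{\eps\downarrow0}\frac{T_n}{\eps}
=\frac{1}{\omega_0^2}\int_0^\delta\dot B(\tau)\Bigl(n^2(1-\cos\omega_0\tau)-(1-\cos n\omega_0\tau)\Bigr)\ud\tau .
\]
This limit is positive, because $|\sin nx|<n|\sin x|$ whenever $n\ge2$ and $\sin x\ne0$.
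\end{proof}

\subsection{A continuum of spreads with the same term rate}\label{sec:bif}

The next proof uses the amplitude rescaling of local bifurcation theory, see \cite{CR71}.

\begin{thm}\label{thm:vasicek}
Let $\delta,a,\sigma,\eta_0>0$ and $\bar z\in\R$. There exist $\omega,k_1,k_2>0$ and a non-constant, real-analytic, $2\pi$-periodic function $p$ with $\sup|p|<\eta_0$ such that, in the model \eqref{eq:model}, the spreads
\[
\psi_\alpha(z,\vartheta):=z+p(\vartheta+\alpha),\qquad\alpha\in\R,
\]
all satisfy $s^{\psi_\alpha}_\delta(z,\vartheta)=s^\varphi_\delta(z)$ at every state $(z,\vartheta)$.
\end{thm}

\begin{proof}
Fix $\eps$ and $\zeta^*$ as in Lemma \ref{lem:res}, and let $\zeta=\kappa-i\omega$ vary near $\zeta^*$. For $j\in\{0,2\}$, let $\cX_j$ be the Banach space of real functions $y=\sum_{n\ne0}y_n(\tau)e^{in\vartheta}$ with $y_n$ continuous on $[0,\delta]$ and
\[
\sum_{n\ne0}|n|^je^{|n|}\sup_\tau|y_n(\tau)|<\infty .
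\]
Let $\cW_j\subset\cX_j$ consist of the functions that do not depend on $\tau$, and let $\cW_0'\subset\cW_0$ be defined by $y_{\pm1}=0$. A bar denotes the average over $\vartheta$. Since $e^{|n+n'|}\le e^{|n|}e^{|n'|}$, the map $Q(y):=y_\vartheta^2-\overline{y_\vartheta^2}$ is a bounded quadratic map from $\cX_2$ to $\cX_0$. Define
\[
(U_\zeta y)_n(\tau):=\int_0^\tau e^{-n^2\kappa(\tau-t)+in(\gamma(\tau)-\gamma(t))}y_n(t)\ud t .
\]
Each derivative of the kernel with respect to $\kappa$ or $\omega$ produces a factor of modulus at most $n^2(\tau-t)$, and $\int_0^\infty(n^2t)^le^{-n^2\kappa t}\ud t=l!/(n^2\kappa^{l+1})$. Hence $U_\zeta:\cX_0\to\cX_2$ is bounded and depends smoothly on $(\kappa,\omega)$ in operator norm.

For $\eta\in\R$ and $q\in\cW'_0$, consider the equation
\begin{equation}\label{eq:fixed}
y=U_\zeta\bigl(2\cos\vartheta+q+\eta\kappa\,Q(y)\bigr).
\end{equation}
By the implicit function theorem, it has a solution $y\in\cX_2$ that depends smoothly on $(\eta,\zeta,q)$ near $(0,\zeta^*,0)$. Put $\Phi(\eta,\zeta,q):=y(\delta,\cdot)\in\cW_2$. For $\eta=0$, the Fourier coefficients of $\Phi$ are $M_1$ for $n=1$ and $M_nq_n$ for $n\ge2$. Thus $\Phi(0,\zeta^*,0)=0$, and the derivative of $\Phi$ with respect to $(\zeta,q)$ at this point is
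\[
(\hat\zeta,\hat q)\longmapsto\bigl(M_1'(\zeta^*)\hat\zeta,\ (M_n\hat q_n)_{n\ge2}\bigr).
\]
By Lemma \ref{lem:res}, $M_1'(\zeta^*)\ne0$ and $M_n\ne0$ for $n\ge2$. By dominated convergence,
\[
n^2M_n=\int_0^{n^2\delta}e^{-\kappa r+in(\gamma(\delta)-\gamma(\delta-r/n^2))}\ud r\longrightarrow\frac1\kappa .
\]
The derivative is therefore an isomorphism from $\mathbb C\times\cW_0'$ onto $\cW_2$. A second application of the implicit function theorem gives, for every small $\eta>0$, a pair $(\zeta,q)$ with $y(\delta,\cdot)=0$. This pair tends to $(\zeta^*,0)$ as $\eta\downarrow0$, so it corresponds to parameters $\omega,k_1,k_2>0$.

Now set
\[
p_0:=-\frac{\kappa\eta^2}{\delta}\int_0^\delta\overline{y_\vartheta^2}\ud t,\qquad
p:=p_0+\eta(2\cos\vartheta+q),\qquad
w:=\eta y+\int_0^\tau\bigl(p_0+\kappa\eta^2\,\overline{y_\vartheta^2}\bigr)\ud t .
\]
The function $p$ is real-analytic and non-constant, and $\sup|p|<\eta_0$ for small $\eta$. By \eqref{eq:fixed}, $w$ is a bounded $\mathcal C^{1,2}$ solution of \eqref{eq:w} with $w(\delta,\cdot)=0$. By It\^o's formula,
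\[
e^{\int_0^t(Z_u+p(\Theta_u))\ud u}\,s^\varphi_{\delta-t}(Z_t)\,e^{w(\delta-t,\Theta_t)},\qquad0\le t\le\delta,
\]
is a local martingale. It is dominated by a constant multiple of the martingale $e^{\int_0^tZ_u\ud u}s^\varphi_{\delta-t}(Z_t)$, and is therefore a true martingale. Taking expectations gives $s^{\psi_0}_\delta=s^\varphi_\delta\,e^{w(\delta,\cdot)}=s^\varphi_\delta$. The claim for general $\alpha$ follows because \eqref{eq:model} is invariant under rotations of $\Theta$.
\end{proof}

In this example, take $\mu$ to be the invariant law and $h=p$. Under $\nu_\tau$, the variable $z$ is Gaussian with variance $\sigma^2/(2a)$, and $\ell^\varphi_\tau$ is affine in $z$ with slope $\dot B(\tau)$. For $\tau_0=0$ and $\tau_1=\delta$, the left-hand side of \eqref{eq:main} thus equals $\sigma B(\delta)/\sqrt{2a}$, which can be arbitrarily small. Without reversibility, \eqref{eq:main} therefore fails with any positive constant in place of $\pi/2$.

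\begin{rem}[The role of compounding]
Suppose that the spot spread is replaced by its first-order approximation $1+\int_0^\delta P^0_\tau\varphi\ud\tau$. An invisible bounded perturbation $h$ then satisfies $\int_t^{t+\delta}P^0_\tau h\ud\tau=0$ for all $t\ge0$, and so $P^0_\delta h=h$. If the pricing dynamics are mixing, $h$ must be constant, hence zero. The failures of identification in Theorems \ref{thm:sharp} and \ref{thm:vasicek} are thus caused by the compounding of the spread.
\end{rem}

\begin{rem}[A one-factor example]
The proofs of this section apply without change to $B(\tau)=\tau$. Equation \eqref{eq:w} is then the one obtained for a single real factor with generator $\kappa\partial_x^2+\omega\partial_x$ and the spread $\varphi(x)=\eps x/(2\kappa)$. For a suitable Brownian motion with drift, a linear spread and a continuum of its periodic perturbations therefore have the same term rate of tenor $\delta$. This factor is transient, so Assumption \ref{ass:rev} does not hold.
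\end{rem}

\section{Conclusions}

We have studied whether quoted term rates determine the roll-over risk that generates them, in time-homogeneous Markovian markets with fair spot spreads. For reversible pricing dynamics with a martingale deflator, the threshold on the oscillation of a bounded spread is the reciprocal of the smallest gap between tenors, up to absolute constants. In such models, one money-market tenor identifies any spread of realistic size. For non-reversible dynamics, even a term rate that has exactly the Vasicek form can conceal an additional factor, which affects the rates of other tenors.

Two questions remain open. We have not determined the best constants in Remark \ref{rem:threshold}, and our construction gives no useful numerical value for $C$. Moreover, the reversible counterexamples have finitely many states, and we do not know whether a bounded spread can fail to be identified by one tenor in a positive recurrent one-factor diffusion.

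\end{document}
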